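# STRUCTURAL DRIFT ERASES THE ADVANTAGE OF NONLINEAR SECOND STAGES OVER THE R-LEARNER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The R-learner estimates treatment effects by regressing an outcome residual on a treatment residual. First-stage error leaves a *structural drift* in the outcome residual. A recent proposal responds with a nonlinear second stage and measures difficulty by a *resolvability ratio* $\rho$ of signal to drift. We show that this ratio decides whether nonlinearity can help, for a computational reason.

Our main tool is a drift that makes nonlinear statistics of the data exactly linear in the treatment effect. For Gaussian single-index effects, a nonlinear second stage needs $\widetilde O(d+d^{k_*/2})$ samples when $\rho$ is large, where $k_*$ is the generative exponent. Once $\rho$ falls below a positive constant, every efficient statistical-query learner needs $\widetilde\Omega(d^{k/2})$, even in a randomized trial. Here $k$ is the information exponent, which can be arbitrarily larger than $k_*$ and is attained using the R-learner's pseudo-outcome. The lower bound extends to every bounded multi-index effect. Assuming that learning parity with noise is hard, we also exhibit a class of effects that is learnable in polynomial time exactly when $\rho>1$.

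## 1 INTRODUCTION

The R-learner (Nie & Wager, 2021) estimates the conditional average treatment effect (CATE) in two stages. It first fits the mean outcome and the propensity. It then regresses residual on residual, following Robinson (1988).

Anonymous (2027) isolates the *structural drift* that first-stage errors leave in this regression and proposes a nonlinear second stage to accommodate it. That paper also introduces a *resolvability ratio* $\rho$ and observes empirically that performance depends on it. This raises two questions. When can a nonlinear second stage learn an effect that the R-learner cannot? Is there a threshold in $\rho$ at which the target stops being resolvable?

**The statistical view:** In a randomized trial, the population R-loss is minimized at the true CATE whatever the outcome nuisance. A drift of constant size only adds a constant to the variance. Orthogonality theory therefore suggests no threshold.

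**The computational view:** Gradients of the R-loss see only correlations between the CATE and functions of the covariates. Nonlinear functions of the residual see more. For example, its square can reveal who is affected even when the signs of the effects look random. In ordinary regression, such transformations reduce the sample size of efficient learning by arbitrarily large powers of the dimension (Damian et al., 2024). Independent Gaussian noise cannot remove this advantage, because Gaussian convolution is injective. We show that nuisance error can.

**Contribution I – Drift linearizes the data:** For any covariate law and any space of test functions satisfying a separation condition, we construct a drift under which all associated statistics are affine in the R-learner's correlations (Theorem 2). For Gaussian covariates, we verify the condition for every bounded effect at all degrees below its information exponent (Proposition 3).

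**Contribution II – The R-learner's exponent is optimal at low resolvability:** We deduce a lower bound for all statistical-query second stages (Theorem 4). For single-index effects we match it, and we give a nonlinear learner that does better at high resolvability (Theorem 5). The sample complexity can move from $\widetilde O(d)$ to any fixed power of $d$ while $\rho$ changes by a factor independent of $d$.

**Contribution III – A sharp threshold for all efficient algorithms:** Under a standard cryptographic assumption, an explicit class has its threshold at exactly $\rho=1$ (Theorem 7). In a variant, an outcome nuisance error of only $n^{-1/2+\epsilon}$ turns exact polynomial-time recovery into an intractable problem (Corollary 8).

## 2 RELATED WORKS

**Orthogonal learners & black-box nuisances:** Nie & Wager (2021), Foster & Syrgkanis (2023) and Kennedy (2023) bound the statistical effect of nuisance error. We use the structure-agnostic formulation of Balakrishnan et al. (2023), in which only the size of that error is known. Lower bounds in this formulation (Jin & Syrgkanis, 2025; Jin et al., 2025) are information-theoretic. Ours hold with a known propensity, where there is no confounding bias.

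**Information & generative exponents:** The information exponent governs online gradient descent and correlational queries (Ben Arous et al., 2021; Damian et al., 2022). Transforming the labels can beat it (Chen & Meka, 2020), and the generative exponent governs general statistical queries (Damian et al., 2024; 2025). Defilippis et al. (2026) quantify the cost of independent noise when the sample size is proportional to the dimension.

**Adversarial labels:** Wang et al. (2024) learn single-index models robustly, with a sample size set by the information exponent. The closest work is Diakonikolas et al. (2025), whose lower bound for multi-index regression takes a moment-matching label distribution as its hypothesis.

In regression, one such distribution comes from randomly rounding a bounded label to $\pm1$ (compare Diakonikolas et al., 2021). Drift cannot do this in general. The same drift enters both treatment arms, so their conditional outcome laws must remain shifts of each other by the CATE. Theorem 2 solves this coupled problem. Its simplest case is related to the fact that a centered random variable is distributed as a difference of two identically distributed ones (Maccheroni et al., 2025).

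## 3 PRELIMINARIES: DRIFT, RESOLVABILITY & EFFICIENT LEARNERS

We observe independent copies of $(X,T,Y)$ with $T\in\{0,1\}$, propensity $e_0(X)$, and

$$Y=l_0(X)+(T-e_0(X))\,\tau(X)+\xi .$$

The noise $\xi\sim N(0,\sigma^2)$ is independent of $(X,T)$, with $\sigma>0$ fixed and known. Under the usual identification assumptions, $\tau$ is the CATE.

**Structural drift:** Treat the first-stage fits $\hat l,\hat e$ as fixed, with errors $\Delta l=\hat l-l_0$ and $\Delta e=\hat e-e_0$. The residuals $R=Y-\hat l(X)$ and $A=T-\hat e(X)$ satisfy

$$R=D(X)+A\,\tau(X)+\xi,\qquad D=\tau\,\Delta e-\Delta l. \tag{1}$$

A learner with *drift budget* $S$ must succeed whenever $\mathbb E D^2\le S$. Following Anonymous (2027), the resolvability ratio is

$$\rho=\mathbb E[e_0(1-e_0)\tau^2]/S .$$

A *trial* is the case where $e_0=\hat e=e\in(0,1)$ is constant. In a trial, every function $D$ arises from some $l_0$. The gradient of the R-loss $\mathbb E(R-A\tau_\theta)^2$ is $-2e(1-e)\,\mathbb E[(\tau-\tau_\theta)\nabla\tau_\theta]$, so it depends on $\tau$ only through correlations.

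**Statistical queries:** A statistical-query (SQ) learner adaptively submits functions $\phi(X,T,R)\in[0,1]$. If $p=\mathbb E\phi$, the oracle $\mathrm{VSTAT}(n)$ returns $p$ up to an error of $\max\{1/n,\sqrt{p(1-p)/n}\}$ (Feldman et al., 2017). As is standard, we read $n$ as the sample size. The model allows any architecture, loss or penalty that is trained through approximate population averages.

**Index models:** Let $X\sim N(0,I_d)$ and $\tau(x)=g(W^\top x)$, where $W\in\mathbb R^{d\times r}$ has unknown orthonormal columns. For $Z\sim N(0,I_r)$, normalize the bounded link so that

$$|g|\le1,\qquad \mathbb E g(Z)=0,\qquad \beta:=\mathbb E g(Z)^2>0 .$$

Centering loses nothing, since a known constant effect only shifts $R$ by a multiple of $A$.

Let $\Pi_m$ be the polynomials of degree at most $m$. The *information exponent* $k$ is the largest integer with $g\perp\Pi_{k-1}$. For $r=1$, let $h_j$ be the orthonormal Hermite polynomials. The *generative exponent* $k_*\le k$ is the least $j\ge1$ with $\mathbb E[h_j(Z)\mid g(Z)]\ne0$.

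The gap can be arbitrarily large. Let $\varphi$ be the normal density, let $f\ge0$ be a smooth bump supported in $(0,1)$, and take $g\propto f^{(k)}/\varphi$. Integration by parts shows that the information exponent is $k$. But $\mathbb E[Z\,1\{g(Z)\ne0\}]>0$, so $k_*=1$.

Constants $c,C$ are absolute unless stated otherwise. The notation $\widetilde O,\widetilde\Omega$ hides logarithmic factors.

## 4 STRUCTURAL-DRIFT ANALYSIS

We first allow $Z$ to be any random element.

**Definition 1 (Separation).** Let $|g|\le1$, let $K\ge1$, and let $\mathcal V$ be a linear space of integrable functions of $Z$ containing the constants. The pair $(g,\mathcal V)$ is *$K$-separated* if

$$\|gP\|_1\le K\,\|gP+Q\|_1\qquad\text{for all }P,Q\in\mathcal V .$$

Informally, $g$ is far from every nonzero ratio of two test functions.

**Theorem 2 (Linearization by drift).** *For each $K\ge1$ there is a probability density $\nu_K$, with second moment at most $CK^2$, that has the following property. If $(g,\mathcal V)$ is $K$-separated, there is a conditional density $p(u\mid z)$ such that $p_t(u\mid z):=p(u-tg(z)\mid z)$ satisfies $p_t\le4\nu_K$ and*

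$$\mathbb E\big[P(Z)\,p_t(u\mid Z)\big]=\mathbb E[P]\,\nu_K(u)-t\,\mathbb E[gP]\,\nu_K'(u) \tag{2}$$

*for all $P\in\mathcal V$, $u\in\mathbb R$ and $t\in\{0,1\}$.*

*Proof.* See Appendix A.1. □

To interpret this, consider a trial with effect $g(Z)$. Draw $U\sim p(\cdot\mid Z)$ and use the randomized drift $D=U+eg(Z)$. Then $R=U+Tg(Z)+\xi$ and $\mathbb ED^2\le CK^2$. For every bounded $\psi$ and every $P\in\mathcal V$, Equation 2 gives

$$\mathbb E[P(Z)\,\psi(T,R)]=a_\psi\,\mathbb E[P]+b_\psi\,\mathbb E[gP],$$

where $a_\psi$ and $b_\psi$ do not depend on $g$ or $P$. However nonlinear $\psi$ is, the statistic reveals only the correlation that the R-loss already sees. Appendix A.3 replaces the randomized drift by a fixed function of $X$.

The separation condition addresses a real obstruction. If $gP+Q=0$, then for every value of $U$,

$$P\{(U+g)^3-U^3\}+\tfrac32Q\{(U+g)^2+U^2\}=-\tfrac12g^3P .$$

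Moments of the two arms, when they exist, then reveal $\mathbb E[g^3P]$ regardless of the drift.

### 4.1 Separation for Gaussian covariates

Below the information exponent, this obstruction never occurs.

**Proposition 3 (Gaussian separation).** *Let $g$ be a measurable link on $\mathbb R^r$, normalized as in Section 3, with information exponent $k\ge2$. Let $m\ge1$. Then $(g,\Pi_m)$ is $K$-separated in each of the following cases:*

- *(a) $m=k-1$, with a finite $K$ depending only on $(k,r,\beta)$;*
- *(b) $Cm^3\log(2m/\beta)\le k$, with $K=7$, in every dimension $r$;*
- *(c) $r=1$ and $Cm\log(2m/\beta)\le k$, with $K=7$.*

*Proof.* See Appendix A.2. □

### 4.2 Lower bound for CATE estimation

**Theorem 4 (Limits of every SQ second stage).** *Consider a trial with $\tau(x)=g(W^\top x)$, and take $m,K$ from any case of Proposition 3. Let $q,n\ge1$ be integers, and suppose that*

$$S\ge CK^2,\qquad Cn\left(\frac{C(r+\log(qn))}{d}\right)^{(m+1)/2}\le1. \tag{3}$$

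*For every learner making $q$ queries to $\mathrm{VSTAT}(n)$, there are a matrix $W$, a function $D$ with $\mathbb ED^2\le S$, and a valid oracle such that, with probability at least $0.9$,*

$$\|\hat\tau-\tau\|_2^2\ge0.99\,\|\tau\|_2^2 .$$

*Proof.* See Appendix A.3. □

Case (a) shows that, for every fixed bounded link, a drift independent of $d$ forces $n=\widetilde\Omega(d^{k/2})$ when $q$ is polynomial.

In cases (b) and (c), the drift budget is an *absolute constant*, so the link may vary with $d$. In particular, suppose $r\le d^{0.9}$, $\beta$ is bounded below, and $k\to\infty$. Then no learner with polynomial $q$ and $n$ improves on the zero predictor by more than one percent.

The bound also applies to potential outcomes. If an estimate of $\mathbb E[Y\mid X,T]$ has treatment contrast $\hat\tau$, its mean squared error is at least $e(1-e)\|\hat\tau-\tau\|_2^2$.

## 5 A NONLINEAR R-LEARNER

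We now show that Theorem 4 is tight for single-index effects, and that nonlinearity does help when the drift is small. This section allows observational data.

Let $\tau(x)=g(w\cdot x)$ with $g$ known and Lipschitz. Assume $\alpha\le\hat e\le1-\alpha$ for some $\alpha>0$, and $\|\Delta e\|_\infty\le\delta$. Let $H_j(x)$ be the symmetric Hermite tensor with $\langle H_j(x),v^{\otimes j}\rangle=h_j(v\cdot x)$ for unit $v$. Write $G_j(x)$ for its unfolding as a $d\times d^{j-1}$ matrix. Given a current estimate $\bar\tau$, the R-loss gradient yields the pseudo-outcome

$$\widetilde Y_{\bar\tau}=\bar\tau(X)+\frac{A\,(R-A\bar\tau(X))}{\hat e(X)(1-\hat e(X))}.$$

**Search label:** The learner uses a degree $j$ and a bounded label $a$, chosen in one of two ways.

- *Correlational mode.* Take $j=k$, and let $a$ be $\widetilde Y_0$ clipped at a large constant.
- *Nonlinear mode.* Take $j=k_*$, and let $a$ be the real or imaginary part of $\exp\{i\omega R/A+\omega^2\sigma^2/(2A^2)\}$, for a fixed $\omega$ depending on $g$.

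**Estimation:** Each average below uses $n$ fresh observations.

1. Form two averages $M_1,M_2$ of $aG_j(X)$. Keep the unit eigenvectors $v$ of $(M_1M_2^\top+M_2M_1^\top)/2$ whose eigenvalues exceed a fixed threshold. Set $\bar\tau=0$.
2. For each kept $v$, average $\widetilde Y_{\bar\tau}\,G_k(X)v^{\otimes(k-1)}$. Let $\hat w$ be the direction of the longest resulting vector.
3. Replace $\bar\tau$ by whichever of $g(\pm\hat w\cdot x)$ has the larger empirical inner product with $\widetilde Y_{\bar\tau}$.
4. Repeat steps 2 and 3 once, and output $\hat\tau=\bar\tau$.

Step 1 adapts the tensor-unfolding methods of Wang et al. (2024) and Damian et al. (2025).

**Theorem 5 (Upper bounds).** *Let $S\le\bar S$, and let constants depend on $(g,\alpha,\sigma,\bar S)$. Suppose $\delta\le c$, and in nonlinear mode suppose also $S\le c$. If $n\ge(d+d^{j/2})\log^Cd$, the learner runs in polynomial time and, with probability $1-o(1)$,*

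$$\|\hat\tau-\tau\|_2\le\widetilde O\big(\sqrt{d/n}\big)+O\big(\delta\sqrt S+\delta^2\big).$$

*Proof.* See Appendix A.4. □

Both modes therefore keep the R-learner's second-order nuisance bias. Combining Theorems 4 and 5 answers the first question of Section 1.

**Corollary 6 (When nonlinearity helps).** *Fix a trial and a bounded Lipschitz single-index link with $k\ge2$. There are constants $0<\rho_-\le\rho_+<\infty$, independent of $d$, such that for fixed $\rho>0$:*

- *if $\rho\ge\rho_+$, the CATE is consistently learnable in polynomial time from $\widetilde O(d+d^{k_*/2})$ samples;*
- *if $\rho\le\rho_-$, every SQ learner with polynomially many queries needs $n=\widetilde\Omega(d^{k/2})$, and the correlational mode succeeds with $\widetilde O(d^{k/2})$ samples.*

## 6 A SHARP RESOLVABILITY THRESHOLD

We now remove the SQ restriction. For $s,z\in\mathbb F_2^d$, write $\chi_s(z)=(-1)^{\langle s,z\rangle}$.

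**Assumption (Learning parity with noise, LPN).** The following holds for some constant $\kappa>0$. Draw $s$ uniformly, and generate samples $(Z,\chi_s(Z))$ with $Z$ uniform and each label flipped independently with probability $d^{-\kappa}$. Then every polynomial-time algorithm has vanishing advantage in distinguishing these samples from samples with uniformly random labels.

Noise rate $d^{-1/2}$ has been used in cryptography since Alekhnovich (2003). We need the assumption only for some $\kappa$, however small.

**The class:** Fix $u_1,\dots,u_L\in\mathbb F_2^d$ such that $|L^{-1}\sum_i\chi_s(u_i)|\le1/d$ for all $s\ne0$. Alon et al. (1992) construct such a list in polynomial time with $L=O(d^4)$.

Let $X=(I,B,J,Z)$ have independent coordinates. The coordinates $I\in\{1,\dots,L\}$, $B\in\mathbb F_2$ and $Z\in\mathbb F_2^d$ are uniform. The coordinate $J$ is Bernoulli$(p)$, where $p=d^{-b}$ for a fixed integer $b\ge0$. Call a unit *unaffected* if $J=1$ and $\langle s,u_I\rangle\ne B$. Define

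$$\tau_s(X)=\begin{cases}0&\text{if the unit is unaffected,}\\ \chi_s(Z)&\text{otherwise.}\end{cases}$$

We consider a trial with $e=1/2$.

**Theorem 7 (Sharp threshold).** *Fix $\epsilon\in(0,1)$.*

- *(a) If $S\le(1-\epsilon)p/8$, a polynomial-time learner recovers $\tau_s$ exactly from $O(d^5/p)$ samples, with probability $1-o(1)$.*
- *(b) If $S\ge p/8$, then under LPN no polynomial-time learner returns, on every instance and with probability at least $0.1$, an efficiently computable $\hat\tau$ with $\|\hat\tau-\tau_s\|_2^2\le0.99\|\tau_s\|_2^2$.*
- *(c) For every fixed $S$, an exhaustive search recovers $\tau_s$ from $O(d)$ samples, with probability at least $0.9$.*

*In particular, for $p=1$ and fixed $\rho>0$, the class is learnable in polynomial time if and only if $\rho>1$, assuming LPN.*

*Proof.* See Appendix A.5. For the last claim, $p=1$ gives $\rho=1/(8S)$. □

**Corollary 8 (No computational quasi-oracle property).** *Assume LPN and fix $\epsilon>0$. There is a sequence of trials in which a polynomial-time learner with the true nuisances recovers the CATE exactly from $n$ samples. Yet if $\hat l$ is only guaranteed to satisfy $\|\Delta l\|_2\le n^{-1/2+\epsilon}$, the hardness in Theorem 7(b) holds. The exponent $1/2$ cannot be increased.*

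*Proof.* Take $n\asymp d^{5+b}$. Then $\sqrt{p/8}\asymp n^{-b/(2b+10)}$, and we choose $b$ large. For the last claim, in any trial the laws of $n$ copies of $(X,T,R)$ with and without drift have Kullback–Leibler divergence $n\|\Delta l\|_2^2/(2\sigma^2)$. This vanishes when $\|\Delta l\|_2=o(n^{-1/2})$. □

Quasi-oracle theorems compare two minimizers of the R-loss, so they are consistent with this result. Corollary 8 shows that their conclusion cannot extend to the best *efficient* oracle learner.

## 7 CONCLUSIONS & DISCUSSION

The resolvability ratio marks a computational transition. When it is large, a nonlinear second stage can save arbitrary powers of the dimension and, under LPN, can make an intractable problem tractable. When it is small, drift can leave an efficient learner with only the correlations that the R-learner uses. An accurate outcome nuisance can therefore matter for much more than variance, even in a randomized trial.

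**Limitations.** The Gaussian lower bounds are for SQ learners, and the class in Theorem 7 is specially constructed. We do not prove the collapse for arbitrary effect classes, and we do not know whether the cubic loss in Proposition 3(b) is needed. Our drifts are worst-case and unstructured, whereas a learnable drift could be fitted and removed. The nonlinear upper bounds use independent noise and concern our learners, not the estimator of Anonymous (2027).

## A PROOFS

### A.1 Proof of Theorem 2

**Step 1: A density that dominates all its derivatives.** Let $f(z)=(\sin z/z)^4$, and let $\nu(u)$ be the probability density proportional to $f(u-\pi/4)+f(u+\pi/4)$. It is entire, with

$$|\nu(z)|\le C\exp(4|\mathrm{Im}\,z|)\,(1+|z|)^{-4}.$$

Since $\sin^4+\cos^4\ge1/2$, we also have $\nu(u)\ge c(1+|u|)^{-4}$ for real $u$. For $j\ge1$, Cauchy's estimate on the circle of radius $j$ around $u$ gives

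$$|\nu^{(j)}(u)|\le C\exp(4j)(1+j)^4(1+|u|)^{-4}\le B^j\nu(u)$$

for an absolute constant $B$. Set $\nu_K(u)=\nu(u/(2KB))/(2KB)$. Its second moment is at most $CK^2$, and

$$|\nu_K^{(j)}|\le(2K)^{-j}\nu_K\qquad(j\ge0). \tag{4}$$

**Step 2: Bounded correctors.** Let $F$ be a bounded function of $Z$. By separation, the map $gP+Q\mapsto\mathbb E[FgP]$ is a well-defined linear functional on $g\mathcal V+\mathcal V\subset L^1$, with norm at most $K\|F\|_\infty$. The Hahn–Banach theorem gives a function $v$ with

$$|v|\le K\|F\|_\infty,\qquad v\perp\mathcal V,\qquad g(v-F)\perp\mathcal V. \tag{5}$$

Put $v_0=1$ and $F_0=0$. For $j\ge1$, define

$$F_j=-\sum_{i=1}^j\frac{v_{j-i}\,g^i}{(i+1)!},$$

and let $v_j$ satisfy Equation 5 with $F=F_j$. Since $\sum_{i\ge1}1/(i+1)!<1$, induction gives $|F_j|\le K^{j-1}$ and $|v_j|\le K^j$.

**Step 3: The control arm.** Define

$$p(u\mid z)=\sum_{j\ge0}(-1)^jv_j(z)\,\nu_K^{(j)}(u).$$

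By Equation 4, the terms with $j\ge1$ have total absolute value at most $\nu_K(u)$. Each of them integrates to zero in $u$. Hence $p$ is a conditional density with $0\le p\le2\nu_K$. Equation 2 holds for $t=0$ because $v_j\perp\mathcal V$ for $j\ge1$.

**Step 4: The treated arm.** Expand each $\nu_K^{(j)}(u-g)$ in its Taylor series. The double series is absolutely bounded by $2\exp(1/2)\,\nu_K(u)\le4\nu_K(u)$, so it can be rearranged:

$$p(u-g(z)\mid z)=\sum_{j\ge0}(-1)^jc_j(z)\,\nu_K^{(j)}(u),\qquad c_j=\sum_{i=0}^j\frac{v_{j-i}\,g^i}{i!}.$$

Here $c_0=1$, and $c_j=v_j+g(v_{j-1}-F_{j-1})$ for $j\ge1$. By Equation 5, $\mathbb E[c_1P]=\mathbb E[gP]$ and $\mathbb E[c_jP]=0$ for $j\ge2$. This is Equation 2 for $t=1$. □

### A.2 Proof of Proposition 3

The Carbery–Wright (2001) inequality states that $\Pr(|P(Z)|\le t\|P\|_2)\le Cm\,t^{1/m}$ for nonzero $P\in\Pi_m$, in every dimension. Also $\Pr(g^2\ge\beta/2)\ge\beta/2$. Taking $t=(\beta/(4Cm))^m$ gives

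$$\|P\|_2\le\Gamma\,\|gP\|_1\le\Gamma\,\|P\|_1,\qquad\Gamma=(C'm/\beta)^{m+2}. \tag{6}$$

**Case (a).** Suppose the claim fails. Then there are links $g_i$ with the given $(k,r,\beta)$, and polynomials $P_i,Q_i\in\Pi_{k-1}$, such that $\|g_iP_i\|_1=1$ and $\|g_iP_i+Q_i\|_1\to0$.

The $P_i$ are bounded by Equation 6, and $\|Q_i\|_1\to1$. Along a subsequence, $P_i\to P$, $Q_i\to Q\ne0$, and $g_i\to g_\infty$ weak-* in $L^\infty$. The limit satisfies $|g_\infty|\le1$, $g_\infty\perp\Pi_{k-1}$ and $g_\infty P+Q=0$ almost everywhere. Thus $g_\infty=\bar Q/\bar P$ for nonzero coprime $\bar P,\bar Q\in\Pi_{k-1}$. By continuity, $|\bar Q|\le|\bar P|$ everywhere.

We claim that $\bar P$ does not change sign. If it does, choose coordinates $(z',z_r)$ so that it takes both signs on a line parallel to the last axis. For all $z'$ in a nonempty open set, $\bar P(z',\cdot)$ then has a real zero, which is also a zero of $\bar Q(z',\cdot)$. By Gauss's lemma and Bézout's identity over $\mathbb R(z')$, some polynomial combination of $\bar P$ and $\bar Q$ is a nonzero polynomial in $z'$ alone (a nonzero constant if $r=1$). It would vanish on that open set, which is impossible.

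Hence $\mathbb E[g_\infty\bar Q]=\mathbb E[\bar Q^2/\bar P]\ne0$, contradicting $g_\infty\perp\Pi_{k-1}$.

**Reduction for cases (b) and (c).** Fix $P,Q\in\Pi_m$. Write $x=\|gP\|_1$, $y=\|Q\|_1$ and $\varepsilon=\|gP+Q\|_1$. It suffices to prove

$$y\le3\varepsilon+(x+y)/5. \tag{7}$$

Indeed, together with $x\le y+\varepsilon$, this gives $x\le19\varepsilon/3\le7\varepsilon$. Note that $gP$ has no Hermite component of degree below $k-m$.

**Case (b).** We use a semigroup argument familiar from polynomial inequalities on the cube (see Eskenazis & Ivanisvili, 2020). For $\lambda\in[-1,1]$, the Ornstein–Uhlenbeck operator $N_\lambda$ contracts $L^1$ and multiplies Hermite degree $j$ by $\lambda^j$.

The function $\lambda\mapsto\mathbb E[\mathrm{sign}(Q)N_\lambda Q]$ is a polynomial of degree at most $m$. It is bounded by $y$ on $[-1,1]$ and equals $y$ at $\lambda=1$. Markov's polynomial inequality bounds its derivative by $m^2y$. At $\lambda=1-1/(2m^2)$, we therefore get

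$$\frac y2\le\|N_\lambda Q\|_1\le\varepsilon+\|N_\lambda(gP)\|_2\le\varepsilon+\exp\Big(-\frac{k-m}{2m^2}\Big)\Gamma x .$$

The hypothesis makes the last term at most $x/10$, which gives Equation 7.

**Case (c).** The Fourier transform of $h_j\varphi$ is $(i\omega)^j\exp(-\omega^2/2)/\sqrt{j!}$. If $F$ has Hermite degrees in a set $\mathcal J$, Cauchy–Schwarz gives

$$|\widehat{F\varphi}(\omega)|^2\le\|F\|_2^2\,\Pr\{\mathrm{Poisson}(\omega^2)\in\mathcal J\}. \tag{8}$$

Let $\Omega^2=k/32$. Let $\Lambda$ be the de la Vallée Poussin kernel whose transform is $1$ on $[-\Omega,\Omega]$, zero outside $[-2\Omega,2\Omega]$, and linear in between. It satisfies $\int|\Lambda|\le3$. The hypothesis ensures $m+1\le k/64$. Poisson tail bounds then control the probability in Equation 8:

- for $F\in\{gP,\,zgP\}$ and $|\omega|\le2\Omega$, it is at most $\exp(-ck)$;
- for $F\in\{Q,\,zQ\}$ and $|\omega|\ge\Omega$, it is at most $\exp(-\omega^2/8)$.

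Multiplication by $z$ corresponds to differentiating the transform, and $\|zP\|_2\le2\sqrt{m+1}\,\|P\|_2$ on $\Pi_m$. Cauchy–Schwarz and Plancherel give $\int|F|\le C(\|\hat F\|_{L^2(d\omega)}+\|\hat F'\|_{L^2(d\omega)})$. Therefore

$$\int|\Lambda*(gP\varphi)|+\int|Q\varphi-\Lambda*(Q\varphi)|\le C\exp(-c'k)\,(\|P\|_2+\|Q\|_2)\le\frac{x+y}5,$$

where the last step uses Equation 6 and the hypothesis. Since $\int|\Lambda*((gP+Q)\varphi)|\le3\varepsilon$, Equation 7 follows from the triangle inequality. □

### A.3 Proof of Theorem 4

The counting step follows Feldman et al. (2017) and Diakonikolas et al. (2017).

**Step 1: Nearly orthogonal alternatives.** Let $\mathbb P_W$ be the law of $(X,T,R)$ under the randomized drift of Theorem 2, with $Z=W^\top X$ and $\mathcal V=\Pi_m$. Under the reference law $\mathbb P_0$, let $X$, $T$ and $R\sim\nu_K*N(0,\sigma^2)$ be independent.

Set $F_W=d\mathbb P_W/d\mathbb P_0-1$. The likelihood ratio lies in $[0,4]$, so $\|F_W\|^2\le3$ in $L^2(\mathbb P_0)$. Since $g\perp\Pi_m$, Equation 2 shows that, for each fixed $(T,R)$, $F_W$ is a function of $W^\top X$ orthogonal to $\Pi_m$.

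Let $N=10^4qn$. Draw $N$ independent uniform frames. Spherical concentration, a net of the unit sphere of $\mathbb R^r$, and a union bound show that, with positive probability, all distinct pairs satisfy

$$\|W^\top W'\|_{\rm op}\le\theta:=C\sqrt{(r+\log N)/d}.$$

Fix such frames. By Equation 3, $\theta^{m+1}\le1/(200n)$. Hermite components of degree $j$ pair through $(W^\top W')^{\otimes j}$. Writing $\tau_W=g(W^\top\cdot)$, we obtain

$$|\langle F_W,F_{W'}\rangle|\le3\theta^{m+1},\qquad|\langle\tau_W,\tau_{W'}\rangle|\le\beta\,\theta^{m+1}.$$

**Step 2: Each query excludes few frames.** Let a query $\phi$ have means $p_0$ and $p_W$ under the two laws, and put $v_0=p_0(1-p_0)$. Then $p_W-p_0=\langle F_W,\phi-p_0\rangle$ and $\|\phi-p_0\|^2\le v_0$.

Suppose $M$ frames have $|p_W-p_0|>\frac14\sqrt{v_0/n}$. Applying Cauchy–Schwarz to a signed sum of their $F_W$ gives

$$M^2/(16n)\le3M+3M^2\theta^{m+1}.$$

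Hence $M\le96n$.

For any other frame, let $\Delta=|p_W-p_0|$, and let $t$ be the oracle tolerance at $p_W$. Since $v_0\le p_W(1-p_W)+\Delta$ and $1/n\le t$,

$$4\Delta\le t+\sqrt{\Delta/n}\le\tfrac32t+\tfrac12\Delta .$$

Thus $\Delta\le3t/7$, and $p_0$ is a valid answer with room to spare.

**Step 3: Each output fits few frames.** If $\|\hat\tau-\tau_W\|_2^2<0.99\beta$, the cosine between $\hat\tau$ and $\tau_W$ exceeds $0.1$. If this holds for $M$ frames, the same argument gives $M^2/100\le M+M^2/200$. Hence $M\le200$.

Fix the learner's random bits and answer every query with $p_0$. This fixes its queries and its output. At most $96qn+200\le0.03N$ frames are exceptional in Step 2 or Step 3.

**Step 4: A deterministic drift.** Partition $\mathbb R^d$ into $L$ slabs of equal probability, and give each slab an independent uniform number in $(0,1)$. Define $D(x)$ as the quantile, at the number of the slab containing $x$, of the randomized drift given $Z=W^\top x$.

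The mean of a fixed query under this $D$ is a sum of $L$ independent terms in $[0,1/L]$, with expectation $p_W$. It converges in probability to $p_W$ as $L\to\infty$. For nonexceptional $W$, all the answers $p_0$ therefore remain valid with probability $1-o(1)$. By Markov's inequality and $S\ge CK^2$, we have $\|D\|_2^2\le S$ with probability at least $0.99$.

Let the oracle return $p_0$ whenever that is valid, and the true mean otherwise. Average over the frame, the slab numbers and the learner's bits. For large $L$, with probability at least $0.95$, the drift is admissible and the learner fails. Some fixed admissible pair $(W,D)$ therefore has the stated property. □

### A.4 Proof of Theorem 5

Constants here depend on $(g,\alpha,\sigma,\bar S)$. Let $g_k=\mathbb E[gh_k]\ne0$. We use Gaussian hypercontractivity and the bound $\mathbb E\langle H_j(X),B\rangle^2\le\|B\|_F^2$, valid for every tensor $B$.

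**Step 1: The pseudo-outcome.** We have $\mathbb E[A\mid X]=-\Delta e$ and $\mathbb E[A^2\mid X]=\hat e(1-\hat e)-(1-2\hat e)\Delta e$. Equation 1 then gives

$$b_{\bar\tau}:=\mathbb E[\widetilde Y_{\bar\tau}\mid X]-\tau=-\frac{\Delta e\,\{D+(1-2\hat e)(\tau-\bar\tau)\}}{\hat e(1-\hat e)}.$$

For $|\bar\tau|\le1$, it follows that

$$\|b_{\bar\tau}\|_2\le C\delta\big(\sqrt S+\|\tau-\bar\tau\|_2\big),\qquad\mathbb E\widetilde Y_{\bar\tau}^2\le C. \tag{9}$$

**Step 2: The search label carries signal.** In correlational mode, $\mathbb E[\widetilde Y_0h_k(w\cdot X)]=g_k+O(\delta)$. Clipping at level $B$ changes this by at most

$$\|\widetilde Y_0\|_2\,\|h_k\|_4\,\Pr(|\widetilde Y_0|>B)^{1/4}=O(B^{-1/2}).$$

In nonlinear mode, uniqueness of Fourier transforms provides $\omega$ with $\zeta:=\mathbb E[\exp(i\omega g)h_{k_*}]\ne0$. The complex label is bounded, because $|A|\ge\alpha$. Its conditional mean given $(X,T)$ is $\exp(i\omega\tau+i\omega D/A)$. Its correlation with $h_{k_*}(w\cdot X)$ is thus within $|\omega|\sqrt S/\alpha$ of $\zeta$. Use a part, real or imaginary, in which $\zeta$ is nonzero.

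In both modes, after rescaling, $|a|\le1$ and $|\mathbb E[a\,h_j(w\cdot X)]|\ge\lambda$ for a constant $\lambda\in(0,1]$. The matrix $M_0=\mathbb E[aG_j]$ therefore satisfies $\|M_0\|_F\le1$ and $\|M_0^\top w\|\ge\lambda$.

**Step 3: Concentration.** Tropp (2016, Theorem I) shows that a sum $\Xi$ of independent centered $d_1\times d_2$ matrices $\Xi_i$ satisfies

$$(\mathbb E\|\Xi\|^2)^{1/2}\le C\log(d_1+d_2)\Big\{\|\mathbb E\,\Xi\Xi^\top\|^{1/2}+\|\mathbb E\,\Xi^\top\Xi\|^{1/2}+\big(\mathbb E\max_i\|\Xi_i\|^2\big)^{1/2}\Big\}.$$

For a fixed matrix $B$ and unit vectors $u,v$, we have $\mathbb E\|B^\top G_j^\top u\|^2\le\|B\|_F^2$ and $\mathbb E\|G_jBv\|^2\le d\|B\|^2$. Hypercontractivity gives $\mathbb E\max_{i\le n}\|G_j(X_i)B\|_F^2=\widetilde O(d\|B\|_F^2)$. Since $n\ge d$, the errors $E_i=M_i-M_0$ satisfy, with probability $1-o(1)$,

$$\|E_iB\|=\widetilde O\big((\|B\|_F+\sqrt d\,\|B\|)/\sqrt n\big).$$

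We apply this three times.

- With $B=M_0^\top$, we get $\|E_2M_0^\top\|=\widetilde O(\sqrt{d/n})$.
- With $B=I$, we get $\|E_2\|=\widetilde O((d^{(j-1)/2}+\sqrt d)/\sqrt n)$. Also $\mathbb E\|E_2\|_F^2\le d^j/n$.
- With $B=M_2^\top$, conditionally on $M_2$, we get $\|E_1M_2^\top\|=\widetilde O(\sqrt{d/n}+d^{j/2}/n)$.

Now $M_1M_2^\top-M_0M_0^\top=E_1M_2^\top+M_0E_2^\top$. So the symmetric matrix $\widehat\Sigma$ formed by the learner is within $\lambda^2/4$ of $M_0M_0^\top$ in operator norm.

Use the threshold $\lambda^2/2$. Since $\mathrm{tr}(M_0M_0^\top)\le1$, Weyl's inequality shows that at most $4/\lambda^2$ eigenvectors are kept. If $\Pi$ projects onto their span, then

$$\tfrac34\lambda^2\le w^\top\widehat\Sigma w\le\tfrac12\lambda^2+2\|\Pi w\|^2 .$$

Hence some kept $v$ has $(v\cdot w)^2\ge\lambda^4/32$.

**Step 4: Refinement.** Fix a kept $v$ and put $V=G_k(X)v^{\otimes(k-1)}$. Since $\mathbb E(u\cdot V)^2\le1$ for unit $u$,

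$$\big\|\mathbb E[\widetilde Y_{\bar\tau}V]-g_k(v\cdot w)^{k-1}w\big\|\le\|b_{\bar\tau}\|_2 .$$

By hypercontractivity, $\|V\|\le C\sqrt d\log^{k/2}n$ outside an event of probability $n^{-4}$. With high probability no observation falls in that event, and removing it changes the mean by $O(\sqrt d/n)$. Chebyshev's inequality and Equation 9 then bound the sampling error by $\widetilde O(\sqrt{d/n})$.

Thus each averaged vector is within $\gamma:=\|b_{\bar\tau}\|_2+\widetilde O(\sqrt{d/n})$ of a multiple of $w$. By Step 3, the longest has norm bounded below. Hence $\hat w$ is within $O(\gamma)$ of $w$ or $-w$.

If $g$ is even, the sign is irrelevant. Otherwise, the population inner product for the correct sign exceeds the other by $\frac12\|g(Z)-g(-Z)\|_2^2-O(\gamma)$. Chebyshev's inequality shows that the correct sign is chosen with probability $1-o(1)$. Since $g$ is Lipschitz, the updated estimate has error $O(\gamma)$.

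By Equation 9, the first pass has error $\widetilde O(\sqrt{d/n})+O(\delta)$. Substituting this into Equation 9 gives the stated error for the second pass. □

### A.5 Proof of Theorem 7

**Part (a).** Averaging over $T$ and $\xi$ gives

$$\mathbb E[\cos(\pi R)\mid X]=c_\sigma\cos(\pi D)\cos(\pi\tau_s/2),\qquad c_\sigma=\exp(-\pi^2\sigma^2/2).$$

This vanishes on affected units, whatever the drift.

We also use the inequality $\cos(\pi x)\ge\pi(1/4-x^2)$. With $y=1/2-|x|$, it reads $\sin(\pi y)\ge\pi y-\pi y^2$. For $y\le0$, this follows from $\sin(\pi y)\ge\pi y$. For $0\le y\le1/2$, it follows from $\sin t\ge t-t^3/6$.

Unaffected units have probability $p/2$, so $\mathbb E[D^2\mid\text{unaffected}]\le(1-\epsilon)/4$. Hence $\mathbb E[\cos(\pi D)\mid\text{unaffected}]\ge\epsilon/2$.

Consider the $2L$ equally likely cells $\{J=1,I=i,B=b'\}$. For each $i$, exactly one is unaffected. At least an $\epsilon/4$ fraction of the unaffected cells have $\mathbb E[\cos(\pi R)\mid\text{cell}]\ge c_\sigma\epsilon/4$.

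Flag a cell when its empirical mean of $\cos(\pi R)$ exceeds $c_\sigma\epsilon/8$. With $O(d^5/p)$ samples, every cell receives $\Omega(d)$ observations with high probability. By Hoeffding's inequality, all the cells just described are then flagged, and no affected cell is.

Each flagged cell gives a correct equation $\langle s,u_i\rangle=b'+1$. Gaussian elimination returns the solution set $s+\mathcal N$, where the subspace $\mathcal N$ satisfies

$$\frac\epsilon4\le\Pr(u_I\perp\mathcal N)=\frac1{|\mathcal N|}\sum_{s'\in\mathcal N}\mathbb E\chi_{s'}(u_I)\le\frac1{|\mathcal N|}+\frac1d .$$

For large $d$, at most $8/\epsilon$ candidates remain. Finally,

$$\mathbb E[4AR\,\chi_{s'}(Z)]=(1-p/2)\,1\{s'=s\}. \tag{10}$$

These statistics have bounded variance, so $d$ fresh observations identify $s$ among the candidates with probability $1-o(1)$.

**Part (b).** Let $D(x)=\pm1/2$ with independent fair signs at unaffected points $x$, and let $D=0$ elsewhere. Every such drift has $\mathbb ED^2=p/8$. A polynomial-size sample repeats a covariate value only with negligible probability. Averaged over the signs, the data are therefore negligibly close in total variation to independent draws from

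$$R=A\Lambda+\xi, \tag{11}$$

where $\Lambda=\chi_s(Z)$ on affected units and $\Lambda$ is an independent fair sign on unaffected units. We generate these draws from LPN samples without knowing $s$.

First we convert label flips into Gaussian noise, as in the rejection kernels of Brennan et al. (2018). Let $\eta=d^{-\kappa}$, and let $\phi_\pm$ be the densities of $N(\pm1,4\sigma^2)$. Define

$$q_\pm=\frac{(1-\eta)\phi_\pm-\eta\,\phi_\mp}{1-2\eta}.$$

Each integrates to one, and $(1-\eta)q_\pm+\eta q_\mp=\phi_\pm$. The function $q_+(y)$ is negative only for $y<-2\sigma^2\log((1-\eta)/\eta)$, so its negative part has mass $\exp(-\Omega(\log^2d))$. The same holds for $q_-$ by symmetry.

Given an LPN sample with input $Z_0$ and label $\pm1$, draw $N$ from the normalized positive part of $q_\pm$. Up to negligible total variation, $N$ is normal with mean $\chi_s(Z_0)$ and variance $4\sigma^2$.

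Next we rerandomize, as in search-to-decision reductions (Regev, 2009). Draw $I,B,J,T$ and a fair bit $H$ independently, and set

$$Z=Z_0+JH\,u_I,\qquad R=A\,(-1)^{JHB}N .$$

Then $Z$ is uniform and independent of $(I,B,J,T,H)$. The residual has the form of Equation 11, with

$$\Lambda=\chi_s(Z)\,(-1)^{JH(B+\langle s,u_I\rangle)} .$$

This equals $\chi_s(Z)$ on affected units and is a fair sign on unaffected units, as required.

Suppose a learner as in (b) exists. Run it on the generated data and clip its output to $[-1,1]$. Since $\|\tau_s\|_2^2\ge1/2$, success implies

$$\mathbb E[4AR\,\hat\tau(X)]=\mathbb E[\hat\tau\,\tau_s]\ge1/400 .$$

If the input labels are uniformly random, then $N$ is symmetric and independent of all other variables, so the expectation on the left is zero. Estimating it from $d$ fresh generated samples distinguishes the two cases with advantage $0.1-o(1)$. This contradicts LPN.

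**Part (c).** Maximize the empirical version of Equation 10 over all $s'$. We have

$$4AR=\tau_s(X)+4A\,(D(X)+\xi).$$

By Markov's inequality, $n^{-1}\sum_i(D(X_i)+\xi_i)^2\le100(S+\sigma^2)$ with probability at least $0.99$. Apply Hoeffding's inequality directly to the first term. Apply it to the second term conditionally on the covariates and noises, using that the $2A_i$ are independent fair signs. With $n=C(1+S+\sigma^2)d$, a union bound shows that all $2^d$ averages are within $1/5$ of their means with probability at least $0.9$. The gap in Equation 10 is at least $1/2$, so the maximizer is $s$. □
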